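# Faster Exact Evaluation of Inter-Route Neighborhoods for Routing and Scheduling Problems with General Time Window Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** In vehicle routing with general time windows, each customer has a piecewise linear penalty function that may be non-convex and discontinuous. Local search must find the minimum total penalty of every neighbor that it examines. Ibaraki et al. (2005) do this in $O(\Delta)$ time, where $\Delta$ is the largest total number of linear pieces on a route. A whole inter-route neighborhood on $n$ customers thus costs $O(n^2\Delta)$ time. We reduce this bound by a polynomial factor when the average number of pieces per customer is bounded. Up to a factor $O(\log^4\Delta)$, we then evaluate the 2-opt\* neighborhood in $O(n^2\Delta^{2/3})$ time, and in $O(n^2\Delta^{1/2})$ time if the travel times satisfy the triangle inequality. For paths of bounded length, the cross exchange neighborhood and the improvement graph for cyclic exchanges take $O(n^2+n^{3/2}\Delta)$ time, up to the same factor. The algorithms are exact and deterministic, and the bounds include all preprocessing. We also prove matching lower bounds, up to that factor, for dynamic programs that are $(\min,+)$ circuits.

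**Keywords:** dynamic programming, general time window constraints, local search, lower bounds, neighborhood evaluation, vehicle routing problem.

## Introduction

The *vehicle routing problem with general time windows* (VRPGTW) was introduced by Ibaraki, Imahori, Kubo, Masuda, Uno and Yagiura (2005). Each customer charges a penalty that is a piecewise linear function of the time at which its service starts. Neither convexity nor continuity is required, so the model covers multiple soft time windows and various machine scheduling problems. The price of this generality is that finding the cost of a single route is already an optimization problem.

Ibaraki et al. (2005) solve this problem by dynamic programming. A route with $n_k$ customers and $\delta_k$ linear pieces takes $O(n_k\delta_k)$ time from scratch. With stored forward and backward functions, a neighbor that changes routes $k$ and $k'$ takes $O(\delta_k+\delta_{k'})$ time. The second bound governs the cost of a round of local search, because there are quadratically many neighbors. It is the bound that we improve.

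Faster evaluation is known in special cases. For convex penalties, Ibaraki et al. (2008) obtain logarithmic amortized time per neighbor. For earliness and tardiness penalties without idle times or setup times, constant amortized time is possible (Kramer and Subramanian 2019). Related methods handle time-dependent travel times (Hashimoto, Yagiura and Ibaraki 2008, Blauth et al. 2022) and multiple hard windows (Larsen and Pacino 2019); see also the survey of Vidal et al. (2015). The data structure of Boneh et al. (2023) supports range additions of linear functions and prefix minima in polylogarithmic amortized time. For integer data it solves one non-convex route from scratch in near-linear time, but this is no faster than the linear bound already available for a neighbor. To our knowledge, that linear bound has remained the best one for general penalty functions.

We show that the work can be shared among neighbors. Let $\Delta=\max_k\delta_k$. The table gives the time for a whole neighborhood when the moved paths have bounded length and the average number of pieces per customer is bounded. The notation $\tilde O$ hides a factor $\log^4\Delta$. Theorem 1.1 covers arbitrary numbers of pieces.

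| Neighborhood | Ibaraki et al. (2005) | This paper | Lower bound for $(\min,+)$ circuits |
|---|---|---|---|
| cross exchange | $O(n^2\Delta)$ | $\tilde O(n^2+n^{3/2}\Delta)$ | $\Omega(n^2+n^{3/2}\Delta)$ |
| 2-opt\* | $O(n^2\Delta)$ | $\tilde O(n^2\Delta^{2/3})$ | $\Omega(n^2\Delta^{2/3})$ |
| 2-opt\*, triangle inequality | $O(n^2\Delta)$ | $\tilde O(n^2\Delta^{1/2})$ | $\Omega(n^2\Delta^{1/2})$ |

For example, with a fixed number of vehicles and the triangle inequality, the cost of these neighborhoods falls from $O(n^3)$ to $\tilde O(n^{5/2})$. If $\Delta=O(\sqrt n)$, a cross exchange takes polylogarithmic amortized time without any convexity assumption. The intra-route neighborhood with bounded parameters costs only $O(n\Delta)$ time by the original method, and we show that circuits cannot improve this.

The algorithms select a few forward and backward functions as checkpoints, in the manner of the familiar square-root decomposition. Our main lemma shows that a function close to a checkpoint has a short description in terms of it, even if the two functions differ in all their linear pieces. Treating many flat pieces implicitly is related to the lazy treatment of short rays by Boneh et al. (2023). We combine two such descriptions, under an arbitrary time shift, by standard geometric data structures. The lower bounds apply a method from monotone circuit complexity (Schnorr 1976, Jerrum and Snir 1982, Gashkov and Sergeev 2012) to a new family of routing instances.

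## 1 Problem

There are a depot $0$, customers $1,\dots,n$, and $m\le n$ vehicles. We are given service times $u_i\ge0$ and travel times $t_{ij}\ge0$, with $u_0=t_{00}=0$. Each vertex $i$ has a penalty function $p_i:\mathbb R\to\mathbb R_{\ge0}$ with $\delta^{(i)}$ linear pieces, separated by $\delta^{(i)}-1$ breakpoints. As in Ibaraki et al. (2005), $p_i$ is lower semicontinuous: its value at a breakpoint is at most both one-sided limits. The *triangle inequality* means that

$$t_{ij}\le t_{iv}+u_v+t_{vj}\qquad\text{for all vertices } i,j \text{ and all customers } v\ne i,j. \tag{1}$$

A route $\sigma$ visits customers $\sigma(1),\dots,\sigma(n_\sigma)$, and we put $\sigma(0)=\sigma(n_\sigma+1)=0$. Let $\tau_h=u_{\sigma(h)}+t_{\sigma(h),\sigma(h+1)}$. The *optimal time penalty* of $\sigma$ is

$$p^*(\sigma)=\min\Big\{\sum_{h=1}^{n_\sigma+1}p_{\sigma(h)}(s_h)\ \Big|\ s_0=0,\ \ s_{h+1}\ge s_h+\tau_h\ \ (0\le h\le n_\sigma)\Big\}.$$

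The optimal time penalty of a solution is the sum over its routes. We disregard distances and capacities, whose changes are easily found in constant time per neighbor.

The current solution has routes $\sigma_1,\dots,\sigma_m$, with $n_k$ customers in $\sigma_k$. Define

$$\delta_k=\sum_{h=0}^{n_k}\delta^{(\sigma_k(h))},\qquad \Delta=\max_k\delta_k,\qquad \rho=\frac1n\sum_{k=1}^m\delta_k .$$

Then $1\le\rho\le\Delta\le\rho n$. We write $\tilde O(x)$ for $O(x\log^4\Delta)$. Arithmetic operations and comparisons take unit time.

We consider the four neighborhoods of Ibaraki et al. (2005). Below, a path consists of at most $L$ consecutive customers and may be empty, where $L\ge1$ is a constant.

- A *cross exchange* swaps two paths from different routes.
- A *2-opt\* move* cuts two routes and swaps their final parts.
- The *improvement graph*, used to search for cyclic exchanges, has $O(n^2)$ arcs. Their costs are determined by the routes obtained by replacing one path with a path of another route, in either direction.
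- An *intra-route move* shifts a path within its route by a bounded number of positions, possibly reversing it.

**Theorem 1.1** The following quantities can be computed exactly and deterministically in total time $\tilde O(n^2T)$, including all preprocessing.

(a) The optimal time penalties of all cross exchange neighbors, and of all routes that define arcs of the improvement graph, with $T=\rho+\Delta\sqrt{\rho/n}$.

(b) The optimal time penalties of all 2-opt\* neighbors, with $T=(\rho\Delta)^{2/3}$.

(c) Under (1), the optimal time penalties of all 2-opt\* neighbors, with $T=\rho\sqrt\Delta$.

The earlier bound corresponds to $T=\Delta$. In (a) we have $T\le2\rho\sqrt\Delta$. Hence all three bounds are smaller than the earlier one by a power of $\Delta$ whenever $\rho\le\Delta^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$.

For the lower bounds we use step functions. Fix the routes, the service and travel times, and the breakpoints, and regard the heights of the steps as nonnegative variables. A *$(\min,+)$ circuit* starts from these variables and real constants, and each of its gates takes the minimum or the sum of two earlier values. This is a standard model of dynamic programming (Jukna 2015). The recursion of Ibaraki et al. (2005) is such a circuit when it keeps one value for each breakpoint and each interval between breakpoints.

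**Theorem 1.2** For every even $m$ and each case below, there are instances with $m$ vehicles, arbitrarily large $\Delta$, and penalty functions having at most two constant pieces, for which every $(\min,+)$ circuit that outputs the optimal time penalties of all neighbors has

(a) $\Omega(n^2+n^{3/2}\Delta)$ gates for cross exchange;

(b) $\Omega(n^2\Delta^{2/3})$ gates for 2-opt\*;

(c) $\Omega(n^2\Delta^{1/2})$ gates for 2-opt\* under (1);

(d) $\Omega(n\Delta)$ gates for the intra-route neighborhood.

The instances for (a) and (d) also satisfy (1).

Sections 2 and 3 prove Theorem 1.1, and Section 4 proves Theorem 1.2.

## 2 Optimal start time of services

### 2.1 The dynamic programming recursion

For a route $\sigma$, let $E_h=\tau_0+\dots+\tau_{h-1}$ be the earliest start time at position $h$. In terms of the *delays* $x_h=s_h-E_h$, the constraints read $0\le x_1\le\dots\le x_{n_\sigma+1}$.

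Choose $z^*\ge0$ larger than all breakpoints. Every $p_i$ is nonnegative and affine on $[z^*,\infty)$, and hence nondecreasing there. Replacing each $x_h$ by $\min(x_h,z^*)$ therefore does not increase the penalty. So we may require every route to end by time $H=z^*+(n+1)\max_{i,j}(u_i+t_{ij})$.

For $t\ge0$, let $F_h(t)$ be the minimum penalty of positions $1,\dots,h$ subject to $0\le x_1\le\dots\le x_h\le t$. With the notation

$$(g\triangleright p)(t)=\min_{0\le x\le t}\big(g(x)+p(x)\big),$$

the recursion of Ibaraki et al. (2005) becomes

$$F_0=0,\qquad F_h=F_{h-1}\triangleright p_{\sigma(h)}(\,\cdot+E_h).$$

Similarly, let $B_h(t)$ be the minimum penalty of positions $h,\dots,n_\sigma+1$ subject to $t\le x_h\le\dots\le x_{n_\sigma+1}\le H-E_{n_\sigma+1}$. Here $t$ may be negative. A superscript $k$ refers to route $\sigma_k$.

A *forward function* is a real-valued, nonincreasing, right-continuous, piecewise linear function on $[0,\infty)$. A *backward function* is the mirror image $t\mapsto g(c-t)$ of a forward function $g$. Every statement about forward functions has a mirror image, which we use without a separate proof.

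A *breakpoint* of a forward function $g$ is a point $t>0$ near which $g$ is not affine, and $|g|$ denotes the number of breakpoints. They divide the domain into closed intervals, called *segments*. For a segment $S$, let $g_S$ be the affine function that agrees with $g$ inside $S$. Then

$$g(t)=\min_{S\ni t}g_S(t). \tag{2}$$

The following lemma is a local form of the known bound on the number of pieces (Ibaraki et al. 2005; see also Kolmogorov, Pock and Rolinek 2016).

**Lemma 2.1** Let $g$ be a forward function, and let $p$ be lower semicontinuous and piecewise linear with $q$ breakpoints. Let $0=z_0<z_1<\cdots$ consist of $0$ and the positive breakpoints of $g$ and $p$, followed by $\infty$. Then $g'=g\triangleright p$ is a forward function, computable in $O(1+|g|+q)$ time, and the following hold.

(i) If $g(z)+p(z)>g'(z)$, then $z>0$ and $g'$ is constant near $z$.

(ii) Each $[z_l,z_{l+1})$ contains at most two breakpoints of $g'$. It contains at most one if $l=0$ or if $z_l$ is not a breakpoint of $p$.

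(iii) For every $z\le\infty$, the number of breakpoints less than $z$ is at most $2q$ larger for $g'$ than for $g$.

**Proof:** The function $w=g+p$ is lower semicontinuous, so the minima are attained. In (i), we have $z>0$ because $g'(0)=w(0)$. Moreover, $w>g'(z)$ on an interval around $z$. The minimum defining $g'(z)$ is thus attained to the left of this interval, and $g'$ is constant on it.

On $(z_l,z_{l+1})$ the function $w$ is affine, and $w(z_l+)\ge w(z_l)\ge g'(z_l)$. Hence $g'=\min\{g'(z_l),w\}$ there. It follows that $g'$ is a forward function, that one scan computes it, and that it has at most one breakpoint in this open interval.

Suppose that it has one, and that $z_l$ is not a breakpoint of $p$. Then $w(z_l)=w(z_l+)>g'(z_l)$. By (i), $l>0$ and $z_l$ is not a breakpoint of $g'$. This proves (ii). It also shows that $[z_0,z_1)$ contains no breakpoint of $g'$ unless $0$ is a breakpoint of $p$. Summing over all $z_l<z$ gives (iii). □

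In particular, $|F_h^k|\le2\delta_k$ and $|B_h^k|\le2\delta_k$.

Every route needed for Theorem 1.1 is a *splice*. A splice $\omega$ consists of positions $0,\dots,i$ of a route $\sigma_k$, then a path $\pi$ in either direction, then positions $j,\dots,n_{k'}+1$ of a route $\sigma_{k'}$. Let $g$ be the forward function of $\omega$ at the position just before $\sigma_{k'}(j)$. It is obtained from $F_i^k$ by at most $L$ applications of $\triangleright$. Let $\theta$ be the earliest start time of $\sigma_{k'}(j)$ in $\omega$, minus $E_j^{k'}$. Then

$$p^*(\omega)=\min_t\big(g(t)+B_j^{k'}(t+\theta)\big), \tag{3}$$

where $t$ ranges over the compact interval on which both terms are defined.

### 2.2 A compressed representation

Fix $F=F_h^k$ for some $h$ and $k$. A *range query* asks for

$$M_\alpha[x,x']=\min_{x\le t\le x'}\big(F(t)+\alpha t\big).$$

Throughout, a minimum over an empty set is $+\infty$. Otherwise the minimum is attained at $x$, at $x'$, or at a breakpoint between them. We store the points $(z,F(z))$, for all breakpoints $z$, in a balanced tree that keeps the lower convex hull at every node. After $O(\Delta\log\Delta)$ preprocessing time, a range query takes $O(\log^2\Delta)$ time by binary search in $O(\log\Delta)$ hulls.

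An *$F$-atom* on $[a,a']$, where $0\le a<a'\le\infty$, is a function

$$\phi(t)=\beta t+\phi^0(t),\qquad \phi^0(t)=\min\big\{c,\ d+M_\alpha[a,\min(t,e)]\big\}. \tag{4}$$

Here $\alpha,\beta,c,d$ are real and $-\infty\le e\le a'$. We call $\beta$ the *tilt*. An atom takes constant space and is evaluated by one range query. Constants are atoms, with $\beta=0$ and $e=-\infty$. The function $F$ itself is an atom, with $a=\alpha=\beta=d=0$, $c=F(0)$ and $e=\infty$. We use three properties.

**(A1)** Adding an affine function to an atom gives an atom, since only $\beta$, $c$ and $d$ change.

**(A2)** The restriction of an atom to a subinterval $[z,z']$ is an atom: replace $c$ by $\phi^0(z)$ and $e$ by $\min(e,z')$.

**(A3)** The function $\phi^0$ is nonincreasing and right-continuous. For each segment $[z,z']$ of $F$, it has at most one breakpoint other than $e$ in $(a,a')\cap[z,z')$.

To see (A3), let $p(x)=d+\alpha x$ for $x\ne a$, and let $p(a)=\min\{d+\alpha a,\ c-F(a)\}$. On $[a,e]$, the function $\phi^0$ is $F\triangleright p$ with the origin moved to $a$, and beyond $e$ it is constant. Now apply Lemma 2.1(ii).

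An *$F$-list* of length $\ell$ for a forward function $g$ consists of points $0=a_1<\dots<a_{\ell+1}=\infty$ and $F$-atoms $\phi_\nu$ on $[a_\nu,a_{\nu+1}]$ such that

$$g=\phi_\nu\ \text{ on }[a_\nu,a_{\nu+1}),\qquad\text{and}\qquad g(a_{\nu+1})\le\phi_\nu(a_{\nu+1})\ \text{ if }\nu<\ell. \tag{5}$$

The following procedure turns an $F$-list for $g$ into one for $g'=g\triangleright p$.

**Procedure EXTEND**

**Step 1** (addition) Cut the atoms at the positive breakpoints of $p$, and renumber them. To the atom on $[a_\nu,a_{\nu+1}]$ add the affine function that agrees with $p$ inside this interval. Call the result $w_\nu$.

**Step 2** (minimization) For $\nu=1,2,\dots$, compute $K_\nu=g'(a_\nu)$. Then replace $w_\nu$, whose parameters are $\alpha,\beta,c,d,e$, as follows.

- **2a** If $\beta\ge0$, use the atom of tilt zero given by
$$\min\big\{K_\nu,\ c+\beta a_\nu,\ d+M_{\alpha+\beta}[a_\nu,\min(t,e)]\big\}.$$
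- **2b** If $\beta<0$, find the least $z\in[a_\nu,a_{\nu+1})$ with $w_\nu(z)\le K_\nu$. If there is none, use the constant $K_\nu$. If $z=a_\nu$, keep $w_\nu$. Otherwise *split*: use the constant $K_\nu$ on $[a_\nu,z]$ and the restriction of $w_\nu$ to $[z,a_{\nu+1}]$.

**Step 3** (absorption) For each split in which $a_\nu$ is not a breakpoint of $p$, delete the constant atom and extend the domain of the preceding atom to $z$.

The next lemma is the key to the algorithms: the growth of the list does not depend on $|F|$.

**Lemma 2.2** Suppose that $g$ has an $F$-list of length $\ell$, and let $p$ and $q$ be as in Lemma 2.1. Then EXTEND produces an $F$-list for $g\triangleright p$ of length at most $\ell+2q$, in $O((\ell+q)\log^3\Delta)$ time.

**Proof:** Put $w=g+p$. Step 1 gives at most $\ell+q$ atoms, by (A1) and (A2). Each $w_\nu$ equals $w$ inside its interval. At the ends it is at least $w$, by (5) and the lower semicontinuity of $p$. Also $w_\nu(a_\nu)=w(a_\nu)$ unless $a_\nu$ is a breakpoint of $p$. Consequently the function

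$$\chi_\nu(t)=\min\Big\{K_\nu,\ \min_{a_\nu\le x\le t}w_\nu(x)\Big\}$$

equals $g'$ on $[a_\nu,a_{\nu+1})$, and

$$K_1=w(0),\qquad K_{\nu+1}=\min\{\chi_\nu(a_{\nu+1}),\,w(a_{\nu+1})\}.$$

This shows how to compute the $K_\nu$, and that the $\chi_\nu$ satisfy (5) for $g'$.

Let $\beta\ge0$, and substitute (4) into $\chi_\nu$. The term $\beta x+c$ is smallest at $x=a_\nu$. A term $\beta x+d+F(y)+\alpha y$ with $y\le x$ is smallest at $x=y$. Hence $\chi_\nu$ is the atom of Step 2a.

If $\beta<0$, then $w_\nu$ is strictly decreasing and right-continuous by (A3). So $\chi_\nu=\min\{K_\nu,w_\nu\}$, and the atoms of Step 2b agree with $g'$ on their half-open domains. The inequality in (5) holds for the constant atoms because $g'$ is nonincreasing. Thus Step 2 produces an $F$-list for $g'$ in which no tilt is positive.

Consider a split treated in Step 3. We have $w(a_\nu)=w_\nu(a_\nu)>K_\nu$. By Lemma 2.1(i), $a_\nu>0$ and $g'=K_\nu$ near $a_\nu$. So there is a preceding atom $\phi$, and it is not strictly decreasing. Its tilt is therefore zero. By (5) and monotonicity,

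$$K_\nu\le\phi(a_\nu)\le\phi(a_\nu-)=K_\nu.$$

The parameter $e$ of $\phi$ is at most $a_\nu$, so formula (4) for $\phi$ gives $K_\nu$ for all $t\ge a_\nu$. Extending $\phi$ to $z$ thus preserves (5). At most $q$ splits survive Step 3, and the length is at most $\ell+2q$.

Apart from the search for $z$, each atom needs $O(1)$ range queries. To find $z$, perform a binary search among those breakpoints of $F$, and the point $e$, that lie in the interval. Between two consecutive such points, $w_\nu$ is the minimum of at most two explicit affine functions. Hence $O(\log\Delta)$ range queries suffice. □

### 2.3 Joining a forward function and a backward function

Now also fix $B=B_{h'}^{k'}$, preprocessed for range queries. Let $\mathcal P$ be a set of pairs $(S,S')$, where $S$ is a segment of $F$ and $S'$ is a segment of $B$. We say that $\mathcal P$ *covers* $(x,y)$ if it contains every pair with $x\in S$ and $y\in S'$. Except in Section 3.4, $\mathcal P$ will contain all pairs.

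A *pair query* specifies compact intervals $X$ and $Y$ in the domains of $F$ and $B$, and real numbers $\theta,\lambda,\mu$. A point $(x,y)$ is *feasible* if $x\in X$, $y\in Y$ and $x+\theta\le y$. Its value is $F(x)+\lambda x+B(y)+\mu y$.

We use the following known fact. The minimum of $N$ affine functions of two variables can be preprocessed in $O(N\log N)$ time and then evaluated at any point in $O(\log N)$ time. This follows from three-dimensional convex hulls (Preparata and Hong 1977) and planar point location (Kirkpatrick 1983).

**Lemma 2.3** In $\tilde O(1+|\mathcal P|)$ time one can build a *pair structure* that answers each pair query in $\tilde O(1)$ time. The answer $Q(X,Y,\theta,\lambda,\mu)$ is at least the minimum value of a feasible point, and at most the value of every covered feasible point.

**Proof:** Let $v(S,S')$ be the minimum of $F_S(x)+\lambda x+B_{S'}(y)+\mu y$ over the feasible points in $S\times S'$. By (2), it suffices to return the minimum of $v$ over some set of pairs that includes $\mathcal P$.

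At most two segments $S$ meet $X$ without lying in it. For such a segment write $S\cap X=[x_1,x_2]$. Given $y\ge x_1+\theta$, the best $x$ is $x_1$ if $F_S(x)+\lambda x$ is nondecreasing, and is $\min(x_2,y-\theta)$ otherwise. So at most two range queries on $B$ give the minimum of $v(S,S')$ over all $S'$. Segments that meet $Y$ without lying in it are treated symmetrically.

It remains to treat the pairs in $\mathcal P$ with $S\subseteq X$ and $S'\subseteq Y$. These segments are bounded, and $v(S,S')$ is attained at a vertex of the polygon $\{(x,y)\in S\times S':x+\theta\le y\}$. Let $\kappa$ and $\kappa'$ be the slopes of $F_S$ and $B_{S'}$. With $x$ an end of $S$ and $y$ an end of $S'$, there are eight candidate vertices, of three types.

| Vertex | Condition | Value |
|---|---|---|
| $(x,y)$ | $\theta\le y-x$ | $F_S(x)+B_{S'}(y)+\lambda x+\mu y$ |
| $(x,x+\theta)$ | $\theta\in S'-x$ | $F_S(x)+B_{S'}(x)+(\lambda+\mu)x+\kappa'\theta+\mu\theta$ |
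| $(y-\theta,y)$ | $\theta\in y-S$ | $F_S(y)+B_{S'}(y)+(\lambda+\mu)y-\kappa\theta-\lambda\theta$ |

A value of the first type is affine in $(\lambda,\mu)$. A value of the second or third type is affine in $(\lambda+\mu,\theta)$, apart from its last term, which is common to all candidates of that type.

A candidate is relevant when the index of $S$ lies in a given range, the index of $S'$ lies in a given range, and $\theta$ lies in the interval of the candidate. For each type, build a two-level range tree on the indices, with segment trees for the intervals as a third level (de Berg et al. 2008). Each candidate lies in $O(\log^3\Delta)$ canonical subsets, and the relevant candidates form a union of $O(\log^3\Delta)$ canonical subsets. Applying the fact quoted above to each canonical subset gives the stated bounds. □

A $B$-list is the mirror image of an $F$-list. Its atoms have the form

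$$\psi(t)=\beta't+\psi^0(t),\qquad \psi^0(t)=\min\Big\{c',\ d'+\min_{\max(t,e')\le y\le b}\big(B(y)+\alpha'y\big)\Big\},$$

where $b$ is the right end of the domain of $\psi$. The function $\psi^0$ is nondecreasing.

**Lemma 2.4** Let $g$ have an $F$-list of length $\ell$, let $\bar g$ have a $B$-list of length $\ell'$, and let $t^*$ minimize $g(t)+\bar g(t+\theta)$. Given the lists, $\theta$ and the pair structure, one can compute an upper bound on this minimum in $\tilde O(\ell+\ell')$ time. The bound is exact if the following condition holds.

(C) $\mathcal P$ covers every $(x,y)$ such that $x\le t^*$, $y\ge t^*+\theta$, $g$ is affine on $[x,t^*]$, and $\bar g$ is affine on $[t^*+\theta,y]$.

**Proof:** By merging the lists, enumerate the $O(\ell+\ell')$ pairs of atoms $\phi,\psi$ for which $\phi(t)+\psi(t+\theta)$ has a nonempty domain $[t_1,t_2]$. With $\gamma=\beta+\beta'$ we have

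$$\phi(t)+\psi(t+\theta)=\beta'\theta+\gamma t+\phi^0(t)+\psi^0(t+\theta).$$

We describe the case $\gamma\ge0$; the case $\gamma<0$ is its mirror image. Put $X=[t_1,\min(t_2,e)]$ and $Y=[\max(t_1+\theta,e'),b]$, and compute

$$
\begin{aligned}
v_1&=\phi(t_1)+\psi(t_1+\theta),\\
v_2&=\beta'\theta+d+c'+M_{\alpha+\gamma}[t_1,\min(t_2,e)],\\
v_3&=\beta'\theta+d+d'+Q(X,Y,\theta,\alpha+\gamma,\alpha').
\end{aligned}
$$

Return the least of these numbers over all pairs of atoms.

For $x\in X$ we have $\phi^0(x)\le d+F(x)+\alpha x$ and $\psi^0(x+\theta)\le c'$. For feasible $(x,y)$ we also have $\psi^0(x+\theta)\le d'+B(y)+\alpha'y$. Hence each of $v_1,v_2,v_3$ is at least $\phi(x)+\psi(x+\theta)$ for some $x\in[t_1,t_2]$. By (5), the result is an upper bound.

Now assume (C). Take the atoms $\phi$ and $\psi$ whose half-open domains, as in (5), contain $t^*$ and $t^*+\theta$. Again let $\gamma\ge0$. The function $\gamma t+\psi^0(t+\theta)$ is nondecreasing. So if $\phi^0(t^*)=\phi^0(t_1)$, then $v_1$ is at most the optimum.

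Otherwise $\phi^0(t^*)=d+F(x)+\alpha x$ for some $x\in X$ with $x\le t^*$, and $\gamma x\le\gamma t^*$. If $\psi^0(t^*+\theta)=c'$, then $v_2$ is at most the optimum.

In the remaining case, $\psi^0(t^*+\theta)=d'+B(y)+\alpha'y$ for some $y\in Y$ with $y\ge t^*+\theta$. By monotonicity, $\phi^0$ is constant on $[x,t^*]$ and $\psi^0$ is constant on $[t^*+\theta,y]$. So $(x,y)$ is feasible and, by (C), covered. Lemma 2.3 shows that $v_3$ is at most the optimum. □

Condition (C) always holds when $\mathcal P$ contains all pairs. We then call the pair structure *full*.

## 3 Evaluation of solutions in the neighborhoods

In this section we prove Theorem 1.1. If $T\ge\Delta$, we evaluate (3) directly in $O(\Delta)$ time per splice, as Ibaraki et al. (2005) do. So assume that $T<\Delta$, and put $r=\lceil T\rceil$. In all three cases $\rho\le r\le\Delta$.

### 3.1 Checkpoints

We first compute all $F_i^k$ and $B_j^k$ and preprocess them for range queries. This takes $\tilde O(n\Delta)$ time, which is $\tilde O(n^2r)$ because $\Delta\le\rho n$.

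For a route $\sigma_k$ and $0\le i\le n_k$, define

$$W_i=3\sum_{h=1}^i\delta^{(\sigma_k(h))}-|F_i^k|.$$

We have $W_0=0$ and $W_{n_k}\le3\delta_k$, and Lemma 2.1(iii) gives $W_i-W_{i-1}\ge\delta^{(\sigma_k(i))}$. The indices with a common value of $\lfloor W_i/r\rfloor$ form a *forward block*. There are $O(\Delta/r)$ such blocks in a route. If $i_0$ is the first index of a block, we call $F_{i_0}^k$ its *checkpoint*. Every $i$ in the block has $W_i-W_{i_0}<r$, and hence

$$\sum_{h=i_0+1}^{i}\delta^{(\sigma_k(h))}<r,\qquad |F_{i_0}^k|-|F_i^k|<r. \tag{6}$$

Starting from the single atom $F_{i_0}^k$, EXTEND gives each $F_i^k$ in the block an $F_{i_0}^k$-list of length at most $2r$. Backward blocks, checkpoints and lists are defined symmetrically, starting from the end of the route. All lists together take $\tilde O(nr)$ time.

Consider a splice whose path $\pi$ has $\delta(\pi)$ linear pieces in total. At most $L$ calls to EXTEND give a list for the function $g$ in (3). Suppose that the full pair structure is available for the checkpoints of $F_i^k$ and $B_j^{k'}$. Then Lemma 2.4 gives the exact value of the splice, and the total time is

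$$\tilde O\big(r+\delta(\pi)\big). \tag{7}$$

Building this pair structure takes $\tilde O(\delta_k\delta_{k'})$ time. The penalty of a neighbor follows in constant time from the penalties of its two new routes.

### 3.2 The cross exchange neighborhood and the improvement graph

Here every splice has $k'=k$ and $1\le j-i\le L+1$. Fix $j-i$. As $i$ increases, the block of $i$ and the block of $j$ each change $O(\Delta/r)$ times. So a route needs only $O(\Delta/r)$ full pair structures, and their total cost is

$$\tilde O\Big(\frac{\Delta}{r}\sum_k\delta_k^2\Big)=\tilde O\Big(\frac{\rho n\Delta^2}{r}\Big)=\tilde O(n^2r).$$

The last equality uses $r^2\ge\rho\Delta^2/n$.

There are $O(n^2)$ splices, and each customer lies on the inserted path of $O(n)$ of them. Summing (7) gives $\tilde O(n^2r+n^2\rho)=\tilde O(n^2r)$. This proves Theorem 1.1(a). □

### 3.3 The 2-opt\* neighborhood

Here $k'\ne k$ and $\pi$ is empty. We build the full pair structure for every pair of a forward and a backward checkpoint, at a total cost of

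$$\tilde O\Big(\frac{\Delta^2}{r^2}\sum_{k,k'}\delta_k\delta_{k'}\Big)=\tilde O\Big(\frac{n^2\rho^2\Delta^2}{r^2}\Big)=\tilde O(n^2r).$$

The last equality uses $r^3\ge(\rho\Delta)^2$. By (7), the splices themselves also take $\tilde O(n^2r)$ time. This proves Theorem 1.1(b). □

### 3.4 The 2-opt\* neighborhood under the triangle inequality

Fix $k\ne k'$, and write $F_i=F_i^k$ and $B_j=B_j^{k'}$. The shift in (3) is

$$\theta_{ij}=E_i^k+u_{\sigma_k(i)}+t_{\sigma_k(i),\sigma_{k'}(j)}-E_j^{k'}.$$

Inequality (1) with $v=\sigma_k(i+1)$ and with $v=\sigma_{k'}(j-1)$ gives, respectively,

$$\theta_{i+1,j}\ge\theta_{ij},\qquad\theta_{i,j-1}\ge\theta_{ij}. \tag{8}$$

This monotonicity allows us to use smaller pair structures.

Consider a forward block $I$ and a backward block $J$, with checkpoints $F$ and $B$. Let $\theta^-$ and $\theta^+$ be the least and the greatest $\theta_{ij}$ over $I\times J$. Segments $S$ of $F$ and $S'$ of $B$ *meet* if $S+\theta$ intersects $S'$ for some $\theta\in[\theta^-,\theta^+]$. Let $\mathcal P_{IJ}$ consist of the pairs of segments whose two indices each differ by at most three from those of a meeting pair. The segments that meet a given $S$ are consecutive, so binary search lists $\mathcal P_{IJ}$ in $\tilde O(\delta_k+|\mathcal P_{IJ}|)$ time.

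**Lemma 3.1** We have $\sum_{I,J}\big(\delta_k+\delta_{k'}+|\mathcal P_{IJ}|\big)=O(\delta_k\delta_{k'}\Delta/r)$.

**Proof:** Number the forward blocks $I_1,I_2,\dots$ by increasing $i$, and the backward blocks $J_1,J_2,\dots$ by decreasing $j$. A *diagonal* consists of the pairs $(I_a,J_b)$ with a fixed value of $a-b$. There are $O(\Delta/r)$ diagonals, so it suffices to bound the sum along one diagonal by $O(\delta_k\delta_{k'})$.

A diagonal has at most $\min(n_k+1,n_{k'}+1)\le\min(\delta_k,\delta_{k'})$ members. We may therefore ignore $O(\delta_k+\delta_{k'})$ per member. Also, $|\mathcal P_{IJ}|$ is at most 49 times the number of meeting pairs.

For one member, $O(\delta_k+\delta_{k'})$ pairs of segments intersect at the shift $\theta^-$. In every other meeting pair, the right end $x$ of $S$ and the left end $y$ of $S'$ are breakpoints with $\theta^-<y-x\le\theta^+$. Define

$$\Phi(i,j,\theta)=\#\{(x,y): x\text{ a breakpoint of }F_i,\ y\text{ a breakpoint of }B_j,\ y-x>\theta\}.$$

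With $i$ and $j$ at the checkpoints, the number of these other pairs is at most $\Phi(i,j,\theta^-)-\Phi(i,j,\theta^+)$.

By (8), the value $\theta^+$ of a member is at most the value $\theta^-$ of the next member. So we can traverse the diagonal by increasing $\theta$, increasing $i$ and decreasing $j$, one at a time. Initially $\Phi\le4\delta_k\delta_{k'}$, and increasing $\theta$ never increases $\Phi$.

Apply Lemma 2.1(iii) with $z=y-\theta$ for each of the at most $2\delta_{k'}$ breakpoints $y$. This shows that a step from $i-1$ to $i$ increases $\Phi$ by at most $4\delta^{(\sigma_k(i))}\delta_{k'}$. All such steps add at most $4\delta_k\delta_{k'}$, and the same holds for the steps in $j$. Since $\Phi\ge0$, its total decrease is at most $12\delta_k\delta_{k'}$. □

The set $\mathcal P_{IJ}$ need not satisfy condition (C), because a segment of $F_i$ may extend over many segments of its checkpoint. Call a segment of $F_i$ or $B_j$ *long* if its interior contains at least two breakpoints of the corresponding checkpoint. The long segments of all these functions, over all routes, are found by merging in $O(n\Delta)$ time.

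**Lemma 3.2** Each $F_i$ and each $B_j$ has at most $7r$ long segments.

**Proof:** Let $F$ be the checkpoint of $F_i$, and let $\ell\le2r$ be the length of the $F$-list of $F_i$. Call a segment $[z,z']$ of $F$ *occupied* if $[z,z')$ contains a breakpoint of $F_i$. Let $N$ be the number of occupied segments.

At most $2\ell$ breakpoints of $F_i$ are ends of atoms or parameters $e$ of atoms. The ends of the atoms cut the occupied segments into at most $N+\ell$ parts. By (A3), each part contains at most one further breakpoint. Thus $|F_i|\le N+3\ell$. By (6), the number of unoccupied segments is

$$|F|+1-N\le|F|-|F_i|+1+3\ell\le7r.$$

Each long segment of $F_i$ contains an unoccupied segment of $F$ in its interior, and different long segments contain different ones. The argument for $B_j$ is symmetric. □

To evaluate the splice $(i,j)\in I\times J$, we return the least of the following numbers.

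1. The result of Lemma 2.4 for $F_i$, $B_j$ and $\theta=\theta_{ij}$, using the pair structure for $\mathcal P_{IJ}$.
2. For each long segment $S$ of $F_i$, the minimum of $(F_i)_S(t)+B_j(t+\theta)$ over $t\in S$. This is one range query on $B_j$.
3. The symmetric quantity for each long segment of $B_j$.

By Lemma 3.2 this takes $\tilde O(r)$ time. By (2) and Lemma 2.4, each number is at least the optimum.

Let $t^*$ be optimal. Suppose that $F_i$ is affine on some $[x,t^*]$ whose interior contains two breakpoints of $F$. Then $[x,t^*]$ lies in a long segment $S$ with $(F_i)_S(t^*)=F_i(t^*)$, and item 2 gives the optimum. Item 3 handles the symmetric situation for $B_j$.

Otherwise, for every $(x,y)$ as in condition (C), the interval $[x,t^*]$ intersects at most four segments of $F$, and $[t^*+\theta,y]$ intersects at most four segments of $B$. Segments containing $t^*$ and $t^*+\theta$ meet, so $\mathcal P_{IJ}$ covers $(x,y)$. Thus (C) holds, and item 1 gives the optimum.

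By Lemmas 2.3 and 3.1, the pair structures for all $k$ and $k'$ cost

$$\tilde O\Big(\frac\Delta r\sum_{k,k'}\delta_k\delta_{k'}\Big)=\tilde O\Big(\frac{n^2\rho^2\Delta}{r}\Big)=\tilde O(n^2r),$$

since $r^2\ge\rho^2\Delta$. This proves Theorem 1.1(c). □

## 4 Lower bounds for dynamic programming

### 4.1 A counting lemma

The following lemma is a version of known criteria. It combines the passage to optimal terms of Jerrum and Snir (1982) with the counting arguments of Schnorr (1976) and Gashkov and Sergeev (2012). We include a proof because we need many outputs.

**Lemma 4.1** Consider a $(\min,+)$ circuit, an input vector $w^0$, and a collection of outputs. Suppose that each output $o$ in the collection has a nonempty set $V_o$ of 0-1 vectors such that

$$o(w)=o(w^0)+\min_{v\in V_o}v\cdot(w-w^0)$$

for all $w$ near $w^0$. Suppose also that the difference $v-v'$ of distinct $v,v'\in V_o$ always determines the triple $(o,v,v')$. Then the circuit has at least $\sum_o(|V_o|-1)$ minimum gates.

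**Proof:** Assign a set $U_g$ of integer vectors to every node $g$. A variable gets its unit vector, and a constant gets the zero vector. A sum gate gets the Minkowski sum of the sets of its inputs. A minimum gate gets the union of the sets of those inputs that attain the minimum at $w^0$. By induction, $g(w)=g(w^0)+\min_{v\in U_g}v\cdot(w-w^0)$ near $w^0$.

Hence $U_o$ and $V_o$ have the same convex hull. The vectors of $V_o$ are the vertices of this hull and are its only integer points. So $U_o=V_o$.

Say that $g$ *belongs to* $o$ if $|U_g|\ge2$ and some translate $U_g^*$ of $U_g$ lies in $V_o$. By the assumption on differences, $g$ determines both $o$ and $U_g^*$.

If a sum gate belongs to $o$, one of its input sets is a singleton, since otherwise some difference would occur twice. Its other input then belongs to $o$ and has the same set $U^*$. If a minimum gate belongs to $o$, then $U_g^*$ is the union of at most two sets. Each of them is a singleton or the set $U^*$ of an input that belongs to $o$.

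Form a graph on $V_o$. For each minimum gate that belongs to $o$ and unites two sets, add one edge joining a point of the first set to a point of the second. By induction, every $U_g^*$ lies in a single component. Since $U_o=V_o$, the graph is connected. So at least $|V_o|-1$ minimum gates belong to $o$. □

### 4.2 Construction of the instances

Let $A,R\ge2$ be integers. Put $D=A^2$ and $\Theta=RD$, and define

$$
\begin{aligned}
\mathcal X&=\{xD-a:\ 1\le x\le R,\ 0\le a<A\},\\
\mathcal Y&=\{yD+bA:\ R<y\le3R,\ 0\le b<A\},
\end{aligned}
$$

where all indices are integers. Then $\min\mathcal X>0$, $\max\mathcal X=\Theta$, $\min\mathcal Y=\Theta+D$ and $\max\mathcal Y\ge3\Theta$.

Every integer $\theta\in[\Theta,2\Theta)$ has a unique expansion $\theta=sD+bA+a$ with $R\le s<2R$ and $0\le a,b<A$. Therefore exactly $R$ pairs $(\xi,\eta)\in\mathcal X\times\mathcal Y$ satisfy $\eta-\xi=\theta$, namely

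$$\xi_x=xD-a,\qquad\eta_x=(x+s)D+bA\qquad(x=1,\dots,R). \tag{9}$$

All service times are zero. The depot and certain customers, called *ports*, have penalty zero. Every other customer has one breakpoint and two variable heights, one on each side. At the breakpoint it pays the smaller height. The *base heights* given below form the vector $w^0$. Every route consists of the following three parts, in this order.

1. For each $\xi\in\mathcal X$, an *early* customer with breakpoint $\xi$. Its base heights are $1+\xi-\xi^-$ on the left and $1$ on the right, where $\xi^-$ is the predecessor of $\xi$ in $\mathcal X\cup\{-1\}$.
2. A sequence of $A$ *groups*. A group has one *marker* for each $l\in\{2,\dots,3R\}\setminus\{R+1\}$, followed by $R$ ports. Marker $l$ has breakpoint $lD-A+\frac12$, and both its base heights are $1$.
3. For each $\eta\in\mathcal Y$, a *late* customer with breakpoint $\eta$. Its base heights are $1$ on the left and $1+\eta^+-\eta$ on the right, where $\eta^+$ is the successor of $\eta$ in $\mathcal Y\cup\{\max\mathcal Y+1\}$.

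A route has $7RA-2A$ customers. So $\Delta$ has order $RA$, and $n$ has order $mRA$.

Call half of the routes *upper* and the others *lower*. In each upper route, number the ports $i=0,\dots,RA-1$ from the front. In each lower route, number the ports $j=0,\dots,RA-1$ from the back. In case (a) only, continue the latter numbering from one lower route to the next, so that $0\le j<mRA/2$.

For each case of Theorem 1.2 we designate a family of moves. Each designated move creates one *special arc*.

| Case | Parameters | Designated move | Special arc | Its travel time $\theta$ |
|---|---|---|---|---|
| (a) | $A=1+mR/2$ | relocate lower port $j$ just after upper port $i$ | $(i,j)$ | $\Theta+i+Rj$ |
| (b) | $R=A^2$ | 2-opt\* joining upper port $i$ to lower port $j$ | $(i,j)$ | $\Theta+(i\bmod R)+R(j\bmod R)$ |
| (c) | $A=R+1$ | as in (b) | $(i,j)$ | $\Theta+i+Rj$ |
| (d) | $A=2$ | swap upper ports $i$ and $i+1$ of one group | $(i+1,i)$ | $\Theta+i$ |

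The parameters ensure that $\Theta\le\theta<2\Theta$ in every case.

To define the remaining travel times, form a digraph consisting of the special arcs and the following arcs:

- arcs of length $2\Theta$ from every customer to the depot;
- arcs of length zero from the depot to every customer;
- arcs of length zero from every customer to the next customer of its route;
- arcs of length zero from every lower customer to every upper customer.

For each pair that is not a special arc, let the travel time be the shortest path distance in this digraph.

We check (1) in cases (a), (c) and (d). A path of length less than $2\Theta$ between two customers avoids the depot and uses at most one special arc. In (a) and (c), such a path from upper port $i$ to lower port $j$ uses a special arc $(i',j')$ between the same two routes, with $i'\ge i$ and $j'\ge j$. It is thus no shorter than the arc $(i,j)$. In (d), such a path from port $i+1$ to port $i$ must use the arc $(i+1,i)$ itself. So all travel times are shortest path distances, and (1) holds.

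### 4.3 Proof of Theorem 1.2

A *pattern* chooses a side of the breakpoint for every customer other than a port. It is *feasible* if some schedule serves each such customer on the chosen side or at its breakpoint. We identify a pattern with the 0-1 vector $v$ that selects the corresponding heights. The optimal time penalty of a solution is the minimum of $v\cdot w$ over its feasible patterns.

For a designated move $o$, let $V_o$ be the set of patterns of the resulting solution that are optimal at $w^0$. All entries of $w^0$ are positive, so the first assumption of Lemma 4.1 holds. We now determine $V_o$.

After the move, every route consists of a complete set of early customers, then markers and ports, then a complete set of late customers. Apart from the special arc and the returns to the depot, all its arcs have travel time zero.

Consider a feasible pattern on one route. Let $\xi$ be the largest breakpoint of an early customer that chooses the right side, or $-1$ if there is none. Let $\eta$ be the smallest breakpoint of a late customer that chooses the left side, or $\max\mathcal Y+1$ if there is none. By telescoping, the base cost exceeds the number of non-port customers by at least

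$$(\max\mathcal X-\xi)+(\eta-\min\mathcal Y)=\eta-\xi-D.$$

Equality holds exactly when all early customers with breakpoint at most $\xi$ choose the right side, and all late customers with breakpoint at least $\eta$ choose the left side.

*A route without the special arc.* The optimum has $\xi=\Theta$ and $\eta=\Theta+D$. All markers are then served in $[\Theta,\Theta+D]$, which contains no breakpoint of a marker. So the optimal pattern is unique.

*The route with the special arc.* If $\eta=\max\mathcal Y+1$, then $\eta-\xi>2\Theta>\theta$. Otherwise feasibility gives $\eta\ge\max(\xi,0)+\theta$. So $\eta-\xi\ge\theta$, with equality only for the pairs (9). Each of these pairs is achieved by serving all customers before the special arc at time $\xi_x$, and all customers after it at time $\eta_x$. These times are forced for the markers. They are integers, so they determine the sides of the markers.

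Thus $V_o=\{v_1,\dots,v_R\}$, where $v_x$ corresponds to $(\xi_x,\eta_x)$. For $x<x'$, the patterns $v_x$ and $v_{x'}$ differ exactly at the following customers of the route with the special arc:

- the early customers with breakpoints in $(\xi_x,\xi_{x'}]$;
- the late customers with breakpoints in $[\eta_x,\eta_{x'})$;
- the markers before the special arc with $x<l\le x'$;
- the markers after the special arc with $x+s<l\le x'+s$.

The first two sets reveal the original routes of the early and of the late customers. They also reveal $\xi_x,\xi_{x'},\eta_x,\eta_{x'}$, and hence $x$, $x'$ and $\theta$. The signs in the difference show which pattern was subtracted. The third set has indices $l\le R$ and the fourth has indices $l\ge R+2$, so they can be told apart. They reveal the numbers of groups whose markers lie before and after the special arc. This gives $\lfloor i/R\rfloor$, and in case (b) also $\lfloor j/R\rfloor$.

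In every case $\theta\equiv i\pmod R$, so $i$ is determined. In cases (a), (b) and (c), the formula for $\theta$ then determines $j$. Hence the difference determines the move and both patterns. By Lemma 4.1, the circuit has at least $R-1$ gates per designated move.

In cases (a), (b) and (c) there are $(mRA/2)^2=\Omega(n^2)$ designated moves. In (a), $\Delta/\sqrt n$ has order $\sqrt{RA/m}$, which is the order of $R$. In (b), $R$ has order $\Delta^{2/3}$, and in (c) it has order $\Delta^{1/2}$. In (d) there are $m(R-1)=\Omega(n)$ designated moves, and $R$ has order $\Delta$. The four bounds follow. □

## 5 Conclusion

We showed that linear time per neighbor is not necessary for non-convex and discontinuous time penalties. When the average number of pieces per customer is bounded, the 2-opt\* neighborhood can be evaluated exactly with a polynomial saving over the method of Ibaraki et al. (2005). For paths of bounded length, the same holds for the cross exchange neighborhood and the improvement graph. For 2-opt\* and cross exchange, $(\min,+)$ circuits cannot improve our worst-case bounds by more than a polylogarithmic factor.

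The saving is amortized over a whole neighborhood. It may be lost if only a few neighbors are examined between changes of the solution, and we have not tested the algorithms experimentally. The lower bounds concern circuits only. Algorithms outside this model can compute $(\min,+)$-convolutions of polynomially bounded integers in truly subquadratic time (Alman and Vassilevska Williams 2026). We leave open whether such methods can lower the exponents obtained here.
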